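# How Unequal Can the Variances Be? Sharp Limits for Testing Normality in ANOVA with a Common Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Song and Wei (2021) test normality in the one-way model with a common mean and unknown group variances. They require large groups of comparable sizes, $o(\sqrt N)$ groups among $N$ observations, and bounded variance ratios. We determine how far any test can relax these conditions. Suppose the standardized errors are i.i.d. with a density, and let $L\ge1$ bound the logarithm of the ratio of the largest to the smallest standard deviation. Put $N_{\rm eff}=N_++J_2/L^2$, where $N_+$ counts the observations in groups of size at least three and $J_2$ counts the groups of size two. A test that is consistent against every fixed nonnormal law, uniformly over the mean and the variances, exists if and only if $N_{\rm eff}\to\infty$. When no group is a singleton, contaminations of size $\delta_N\to0$ are detectable in every direction if and only if $\delta_N^2N_{\rm eff}+\delta_N^4J_2\to\infty$. A single test attains both boundaries. It is valid in finite samples and does not use $L$. For $J$ groups of size two, we also find the limiting maximin power against every fixed alternative. It is one unless the ratio of two errors is standard Cauchy. In that case the power is $\Phi(2\pi\kappa\sqrt J/L-z_\alpha)+o(1)$, with an explicit constant $\kappa>0$ depending on the error law.

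## 1 Introduction

Normal-theory inference in the analysis of variance (ANOVA) rests on an assumption about errors that are never observed. When every group has its own variance, each new group brings a new unknown scale along with its data, as in Neyman and Scott (1948). It is then unclear how much a large data set says about the shape of the errors.

Jia, Song and Wei (2021, Section 3.3) construct smooth tests of normality for groups with a common mean and different variances. Their tests have power against local alternatives at the rate $N^{-1/2}$, where $N$ is the total sample size. The theory has four conditions: all group sizes diverge, the sizes are comparable, there are $o(\sqrt N)$ groups, and the variances are bounded away from zero and infinity. For homoscedastic errors, residual diagnostics with many fitted parameters are studied by Meester and Lockhart (1988), Mammen (1996) and Peterlin (2026).

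Characterization theory indicates what to expect from small groups when the mean is known. The ratios of three i.i.d. errors identify the normal law (Kotlarski, 1967). The ratio of two does not (Mauldon, 1956; Laha, 1958; Steck, 1958; Kotlarski, 1960). These results concern ratios alone, whereas a test may also use the magnitudes of the observations.

The closest quantitative result is that of Zhang (2026) on additive incidental effects. There, two specified error laws give the same distribution to the within-unit difference. They can be separated when a bound on the dispersion of the effects is small relative to the number of units, and a lower bound is derived from a normal prior on the effects. On the logarithmic scale, the same mechanism operates in our groups of size two. We therefore do not claim the order $L\asymp\sqrt J$ for one specified pair of laws as new.

This paper makes two contributions. First, we give a necessary and sufficient condition for detecting *all* fixed nonnormal laws, with arbitrary group sizes and an unknown mean. If the logarithms of the standard deviations range over a length $L\ge1$, a group of size $n\ge3$ is worth $n$ observations, a pair is worth $1/L^2$, and a singleton is worth nothing. For designs without singletons we also find the detection boundary for the local alternatives of Jia, Song and Wei. With $J$ pairs it is $\min(LJ^{-1/2},J^{-1/4})$, so there is a second transition at $L\asymp J^{1/4}$. Second, for designs made of pairs we compute the limiting maximin power against each fixed alternative, including the constant.

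Section 2 sets up the problem. Section 3 treats arbitrary group sizes, and Section 4 gives the exact power for pairs. Section 5 concludes. All proofs are in the Appendix.

## 2 The testing framework

Consider the model

$$
Y_{ij}=\mu+\sigma_je_{ij},\qquad i=1,\dots,N_j,\quad j=1,\dots,J, \tag{2.1}
$$

with $N=\sum_jN_j$. Let $\mathcal F$ be the class of distribution functions that have a density, mean zero and unit variance.

**Assumption 2.1.** The errors $e_{ij}$ are i.i.d. with distribution function $F\in\mathcal F$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_s$ for the $\mathcal N(0,s^2)$ density. We test $H_0:F=\Phi$ against fixed alternatives $F\in\mathcal F\setminus\{\Phi\}$ and against the local alternatives

$$
F_N=(1-\delta_N)\Phi+\delta_NQ,\qquad Q\in\mathcal F\setminus\{\Phi\},\quad 0<\delta_N\to0. \tag{2.2}
$$

For $1\le L\le\infty$, the nuisance parameter $\omega=(\mu,\sigma_1,\dots,\sigma_J)$ ranges over

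$$
\Omega(L)=\Big\{\omega:\ \mu\in\mathbb R,\ \sigma_j>0,\ \max_j\log\sigma_j-\min_j\log\sigma_j\le L\Big\}.
$$

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A possibly randomized test $\psi$ has level $\alpha$ if $\mathbb E_{\Phi,\omega}\psi\le\alpha$ for all $\omega\in\Omega(L)$. The maximin power against $F$ is

$$
\beta(F)=\sup_{\psi\text{ of level }\alpha}\ \inf_{\omega\in\Omega(L)}\mathbb E_{F,\omega}\psi .
$$

A sequence of tests *detects* a sequence of alternatives if its power tends to one uniformly over $\Omega(L)$. In limit statements, the group sizes and $L$ may vary arbitrarily with $N$. With $1/\infty=0$, define

$$
N_+=\sum_{j:\,N_j\ge3}N_j,\qquad J_2=\#\{j:N_j=2\},\qquad N_{\rm eff}=N_++\frac{J_2}{L^2}.
$$

For a finite signed measure $\nu$ with a density, let $M_\nu(t)=\int|x|^{it}\,d\nu(x)$, $t\in\mathbb R$. Uniqueness of Fourier transforms in $\log|x|$ gives two facts. A symmetric $\nu$ is determined by $M_\nu$, and $\nu$ is symmetric if and only if $\int\operatorname{sgn}(x)|x|^{it}d\nu=0$ for all $t$. The function $M_\Phi(t)=\pi^{-1/2}2^{it/2}\Gamma\{(1+it)/2\}$ has no zeros.

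For independent $X_1,X_2\sim F$, define $U$ and $\Theta$ by

$$
(X_1,X_2)=\exp(U)\,(\cos\Theta,\sin\Theta). \tag{2.3}
$$

We call $F$ a *Cauchy-ratio law* if $X_1/X_2$ is standard Cauchy. Such a law is symmetric, because

$$
\big|\mathbb E\operatorname{sgn}(X_1)|X_1|^{it}\big|^2=\mathbb E\operatorname{sgn}(X_1/X_2)|X_1/X_2|^{it}=0 .
$$

Hence the following are equivalent: $F$ is a Cauchy-ratio law; $F$ is symmetric with $|M_F|=|M_\Phi|$; and $\Theta$ is uniform.

## 3 Testing for normality with arbitrary group sizes

### 3.1 A nonnormal law that small groups conceal

The classical way to obtain Cauchy-ratio laws is to multiply $M_\Phi$ by a function of modulus one (Kotlarski, 1960). We need an example that has Gaussian tails and is also concealed by singletons. For $\rho=\exp(1/8)$ and $0<p\le1/2$, let

$$
g_p=p\,\phi_\rho+(1-p^2)\sum_{k=0}^\infty(-p)^k\phi_{\rho^{-k}} . \tag{3.1}
$$

**Proposition 1.** *The function $g_p$ has the following properties.*

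1. *It is a probability density, $0<g_p\le\phi+p\phi_\rho$, and $\int(g_p-\phi)^2/\phi\le16p^2$.*
2. *It defines a nonnormal Cauchy-ratio law.*
3. *Let $X\sim g_p$ and $Z\sim\phi$, and let $B$ be an independent Bernoulli variable with mean $p/(1+p)$. Then $\rho^{-B}X$ and $\rho^BZ$ have the same law.*

Let $F_p\in\mathcal F$ be this law rescaled to unit variance. All its moments are finite, so it also meets the moment assumption of Jia, Song and Wei (2021).

Suppose that $\mu$ is known and all groups are pairs. The standardized residuals of group $j$ are then $\sqrt2(\cos\Theta_j,\sin\Theta_j)$. Every test based on them has power equal to its size against $F_p$, whatever the value of $J$.

### 3.2 Lower bounds

The next theorem covers all tests, including those that use the magnitudes of the observations.

**Theorem 1.** *There are an absolute constant $C$ and a law $Q_*\in\mathcal F\setminus\{\Phi\}$ with finite moments of all orders such that the following hold for every $1\le L\le\infty$.*

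*(a) For all group sizes and $0<p\le1/2$,*

$$
\beta(F_p)\le\alpha+\tfrac12\big\{\exp(Cp^2N_{\rm eff})-1\big\}^{1/2}.
$$

*(b) If $\min_jN_j\ge2$, then for $0<\delta\le1$,*

$$
\beta\big((1-\delta)\Phi+\delta Q_*\big)\le\alpha+\tfrac12\big\{\exp(C\delta^2N_{\rm eff}+C\delta^4J_2)-1\big\}^{1/2}.
$$

Both bounds remain true when $\mu$ is known. The number of singletons does not appear in (a). For example, if $N_+=0$ and $L/\sqrt{J_2}\to\infty$, then $\beta(F_{1/2})\to\alpha$ however many singletons are added.

### 3.3 A test that attains the bounds

Under $H_0$, the direction of a centered block of observations from one group is uniform and independent of its length. Our test checks both properties at once.

Treat each group of size two as a block in $\mathbb R^2$. From each larger group, take $\lfloor N_j/3\rfloor$ disjoint blocks in $\mathbb R^3$. The numbers of blocks are $n_2=J_2$ and $n_3\ge N_+/5$.

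For $d=2,3$, let $\mathcal A_d$ consist of the intersections of at most $d$ open half-spaces whose boundaries contain the origin. Let $\gamma$ denote standard Gaussian measure, and let $\mathbf 1=(1,\dots,1)^\top$. For the $d$-dimensional blocks $V_1,\dots,V_{n_d}$ and a candidate mean $m$, put

$$
S_d(m)=\frac1{\sqrt{n_d}}\sup_{r\ge0,\ A\in\mathcal A_d}\Bigg|\sum_{b=1}^{n_d}1\{\|V_b-m\mathbf 1\|>r\}\Big(1\{V_b-m\mathbf 1\in A\}-\gamma(A)\Big)\Bigg|, \tag{3.2}
$$

with $S_d=0$ if $n_d=0$. The null distribution of $\max_dS_d(\mu)$ depends only on $(n_2,n_3)$, as shown in the proof of Theorem 2. Let $c_\alpha$ be its smallest $(1-\alpha)$-quantile. We reject $H_0$ when

$$
\inf_{m\in\mathbb R}\max\{S_2(m),S_3(m)\}>c_\alpha . \tag{3.3}
$$

**Theorem 2.** *Suppose Assumption 2.1 holds. Test (3.3) has level $\alpha$ for all group sizes and all variances. For any sequence of designs and any $1\le L\le\infty$, it detects:*

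*(a) every fixed $F\ne\Phi$, if $N_{\rm eff}\to\infty$;*

*(b) every fixed $F$ that is not a Cauchy-ratio law, if $J_2\to\infty$;*

*(c) every sequence (2.2), if $\delta_N^2N_{\rm eff}+\delta_N^4J_2\to\infty$.*

Theorems 1 and 2 together give the exact conditions.

**Corollary 1.** *Suppose Assumption 2.1 holds and $1\le L\le\infty$.*

*(a) There is a sequence of level-$\alpha$ tests that detects every fixed $F\ne\Phi$ if and only if $N_{\rm eff}\to\infty$.*

*(b) Let $\min_jN_j\ge2$ and $0<\delta_N\to0$. There is a sequence of level-$\alpha$ tests that detects (2.2) for every $Q$ if and only if $\delta_N^2N_{\rm eff}+\delta_N^4J_2\to\infty$.*

**Remark 1.** Table 1 summarizes these conditions. If every group has at least three observations, the detection rate $N^{-1/2}$ needs none of the four conditions listed in the Introduction. This is a statement about test (3.3), and does not extend the chi-square limit of the smooth statistic. For a design of pairs, the rate $N^{-1/2}$ holds in every direction exactly when $L$ stays bounded. Consistency survives much longer, up to standard deviation ratios $\exp\{o(\sqrt J)\}$.

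**Table 1.** Conditions for detection in model (2.1), for $L\ge1$.

| Design | All fixed alternatives are detectable if and only if | Boundary for $\delta_N$ in the hardest direction |
|---|---|---|
| All $N_j\ge3$ | $N\to\infty$ | $N^{-1/2}$ |
| All $N_j=2$ | $L=o(\sqrt J)$ | $\min(LJ^{-1/2},J^{-1/4})$ |
| All $N_j\ge2$ | $N_{\rm eff}\to\infty$ | $\min(N_{\rm eff}^{-1/2},J_2^{-1/4})$ |
| Arbitrary | $N_{\rm eff}\to\infty$ | at most $\min(N_{\rm eff}^{-1/2},J_2^{-1/4})$ |

## 4 Exact power for groups of size two

For a Cauchy-ratio law $F\in\mathcal F$, with $(U,\Theta)$ as in (2.3), define

$$
\kappa(F)=\big\{\operatorname{Var}\,\mathbb E[U\mid\Theta]\big\}^{1/2}.
$$

This constant measures how strongly the log-length of a pair of errors depends on its direction.

**Theorem 3.** *Suppose Assumption 2.1 holds with a fixed $F\ne\Phi$. Let $N_j=2$ for all $j$, let $J\to\infty$, and let $L=L_J\in[1,\infty]$ be arbitrary. If $F$ is not a Cauchy-ratio law, then $\beta(F)\to1$. If it is, then $0<\kappa(F)<\infty$ and*

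$$
\beta(F)=\Phi\Big(\frac{2\pi\kappa(F)\sqrt J}{L}-z_\alpha\Big)+o(1). \tag{4.1}
$$

*The same conclusions hold when $\mu$ is known.*

Thus the unknown mean costs nothing asymptotically, even though the standard deviations may differ by a factor $\exp(c\sqrt J)$. The asymptotically least favorable log standard deviations are drawn from

$$
w_L(s)=\frac2L\cos^2\Big(\frac{\pi s}L\Big),\qquad|s|\le L/2 . \tag{4.2}
$$

This density has the least Fisher information on its interval, namely $4\pi^2/L^2$. It is familiar from the estimation of a bounded normal mean (Levit, 1980; Bickel, 1981).

When $L\asymp\sqrt J$, the power (4.1) is approached by a weighted smooth test that uses $L$ and $F$. Select the $\lceil J^{5/6}\rceil$ pairs with the smallest values of $|Y_{1j}-Y_{2j}|$, and let $\widehat\mu$ be a median of their group means. Write $(\widehat R_j,\widehat\Theta_j)$ for the polar coordinates of $(Y_{1j}-\widehat\mu,Y_{2j}-\widehat\mu)$, and set

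$$
\widehat s_0=\max_j\log|Y_{1j}-Y_{2j}|-L/2,\qquad\widehat x_j=(\log\widehat R_j-\widehat s_0)/L .
$$

Choose $k\in(0,\pi)$ and $\zeta>0$. Let $\ell$ be a bounded $C^2$ function with bounded first and second derivatives that equals $\tan(kx)$ for $|x|\le1/2$. Let $g$ be a trigonometric polynomial of period $\pi$, with mean zero and variance one under the uniform law. The test rejects when

$$
\frac1{\sqrt J}\sum_{j=1}^J\ell(\widehat x_j)g(\widehat\Theta_j)>z_\alpha\Big\{\frac1J\sum_{j=1}^J\ell(\widehat x_j)^2\Big\}^{1/2}+\zeta . \tag{4.3}
$$

Its limiting worst-case power approaches (4.1) as $k\uparrow\pi$, $\zeta\downarrow0$ and $g$ approaches the standardized version of $\mathbb E[U\mid\Theta]$. The weights are essential, since the unweighted residual directions have the same law under $F$ as under $\Phi$ when $\mu$ is known.

## 5 Concluding remarks

In the common-mean model with $L\ge1$, the quantity $N_++J_2/L^2$ decides whether normality can be tested consistently against all fixed alternatives. A third replicate removes the need for any bound on the variances. With two replicates, the cost of heterogeneity is given by (4.1).

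Three questions remain open. We have not determined whether a very large number of singletons can improve the local boundary. Our power statements are uniform in the nuisance parameters but pointwise in $F$ and $Q$, so they do not give separation rates over nonparametric classes. Finally, the tests were built to attain the bounds, and their numerical performance has not been studied.

## Appendix

The letters $c$ and $C$ denote positive constants that never depend on the design, on $L$ or on $\omega$. The *angular part* of a measure on $\mathbb R^d\setminus\{0\}$ is its image under $y\mapsto y/\|y\|$. Probability spaces are completed, so the suprema and infima below are measurable.

### A.1 Proof of Proposition 1

We have $\phi_{s/\rho}\le\rho\phi_s$ and $p\rho<1$. The terms of the alternating series in (3.1) therefore decrease in absolute value, and its sum lies between $(1-p\rho)\phi$ and $\phi$. The total mass of $g_p$ is $p+(1-p^2)/(1+p)=1$.

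Put $\|h\|_\phi^2=\int h^2/\phi$. For $s^2<2$, we have $\|\phi_s\|_\phi^2=\{s^2(2-s^2)\}^{-1/2}$. Hence

$$
\|g_p-\phi\|_\phi\le p\|\phi_\rho\|_\phi+p^2+\sum_{k\ge1}p^k\rho^{k/2}\le(1.1+0.5+2.3)\,p\le4p .
$$

This proves part 1.

With $z=\rho^{it}$, termwise integration gives

$$
\frac{M_{g_p}(t)}{M_\Phi(t)}=pz+\frac{1-p^2}{1+p/z}=\frac{1+pz}{1+p/z}. \tag{A.1}
$$

The right side has modulus one and $g_p$ is even, so $g_p$ is a Cauchy-ratio law. The Fourier series of (A.1) has more than one nonzero term. Thus (A.1) is not of the form $s^{it}$, and $g_p$ is not normal.

Finally, (A.1) shows that the symmetric variables $\rho^{-B}X$ and $\rho^BZ$ both have the transform $M_\Phi(t)(1+pz)/(1+p)$. $\square$

### A.2 Proof of Theorem 1

Write $\chi(P,P_0)^2=\int(dP/dP_0-1)^2dP_0$. Angles are integrated against the uniform probability measure.

**Lemma 1.** *Let $f$ be a density with $\|f\|_\phi<\infty$, and let $a$ be the density of $\Theta$ in (2.3). Let $P_f$ be the law of $\exp(S)(X_1,X_2)$, where $X_1,X_2\sim f$ and $S\sim w_L$ are independent and $L<\infty$. Then*

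$$
\chi(P_f,P_\phi)\le\|a-1\|_{L^2}+\frac{2\pi}L\,\chi(f^{\otimes2},\phi^{\otimes2}).
$$

*Proof.* Let $q(u,\theta)$ be the density of $(U,\Theta)$. Under $\phi$ it equals $q_0(u)=\exp\{-V(u)\}$, where $V(u)=e^{2u}/2-2u$. Write

$$
q-q_0=(a-1)q_0+h .
$$

Then $\int h(u,\theta)\,du=0$ for almost every $\theta$. The two terms are orthogonal in $L^2(1/q_0)$, so $\iint h^2/q_0\le\chi(f^{\otimes2},\phi^{\otimes2})^2$.

Fix a $\theta$ with $\int h\,du=0$ and $\int h^2/q_0\,du<\infty$. Put $H(u)=\int_{-\infty}^uh$ and $y=H/\sqrt{q_0}$. Since $h=\sqrt{q_0}\,(y'-V'y/2)$, integration by parts gives

$$
\int_{-b}^b\frac{h^2}{q_0}=\int_{-b}^b\Big\{y'^2+\Big(\frac{V'^2}4+\frac{V''}2\Big)y^2\Big\}-\Big[\frac{V'y^2}2\Big]_{-b}^b .
$$

Here $V'^2/4+V''/2=1+e^{4u}/4\ge1$. By the Cauchy–Schwarz inequality,

$$
y(b)^2\le e^{-2b}\int_b^\infty\frac{h^2}{q_0},\qquad y(-b)^2\le C\int_{-\infty}^{-b}\frac{h^2}{q_0}\qquad(b\ge0).
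$$

Since $V'=e^{2u}-2$, both boundary terms vanish as $b\to\infty$. Therefore $\int H^2/q_0\le\int h^2/q_0$.

Multiplication by $\exp(S)$ convolves the density with $w_L$ in the variable $u$. We have $w_L*h=w_L'*H$, and the Cauchy–Schwarz inequality gives

$$
\frac{(w_L'*H)^2}{w_L*q_0}\le\frac{w_L'^2}{w_L}*\frac{H^2}{q_0}.
$$

The integral of the right side is at most $4\pi^2L^{-2}\int h^2/q_0$. Integrating over $\theta$ and applying the triangle inequality proves the lemma. $\square$

Since $\beta$ is nonincreasing in $L$, it suffices to prove the theorem for finite $L$. Take $\mu=0$. Let $P_0$ and $P_1$ be mixtures of the null and alternative laws under priors supported in $\Omega(L)$. Every level-$\alpha$ test satisfies

$$
\inf_\omega\mathbb E_{F,\omega}\psi\le P_1\psi\le\alpha+\tfrac12\chi(P_1,P_0), \tag{A.2}
$$

because $\operatorname{Var}_{P_0}\psi\le1/4$.

*Part (a).* A common rescaling preserves $\Omega(L)$, so we may work with $g_p$ in place of $F_p$. Draw the $\log\sigma_j$ independently as follows.

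- For singletons, use $B/8$ under the null and $-B/8$ under the alternative.
- For pairs, use the density $w_L$ under both hypotheses.
- For larger groups, use $0$.

All these values lie in $[-L/2,L/2]$. By Proposition 1, a singleton has the same law under both hypotheses. By Lemma 1 with $a=1$, a pair has $\chi^2\le Cp^2/L^2$. Each remaining observation has $\chi^2\le16p^2$. Since $1+\chi^2$ is multiplicative over independent components,

$$
1+\chi(P_1,P_0)^2\le\exp(Cp^2N_{\rm eff}).
$$

Now apply (A.2).

*Part (b).* Let

$$
\nu=c\big\{\phi_{\rho^2}-\phi_{\rho^{-2}}-(\rho^2+\rho^{-2})(\phi_\rho-\phi_{\rho^{-1}})\big\}.
$$

Its moments of orders zero, one and two vanish, and $\|\nu\|_\phi<\infty$ because $\rho^4<2$. The continuous function $\nu/\phi$ tends to $+\infty$ in both tails. For small $c>0$, therefore, $\phi+\nu$ is the density of a law $Q_*\in\mathcal F\setminus\{\Phi\}$.

The ratio $M_\nu/M_\Phi$ is purely imaginary. Hence $\nu\otimes\phi+\phi\otimes\nu$ integrates every function $|y_1/y_2|^{it}$ to zero. This measure is even in each coordinate, so its angular part is zero.

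For $f=\phi+\delta\nu$, it follows that $a-1$ is the density of the angular part of $\delta^2\nu\otimes\nu$. Conditional expectation contracts $L^2$ norms, so $\|a-1\|_{L^2}\le\delta^2\|\nu\|_\phi^2$.

Use the priors of part (a). By Lemma 1, a pair has $\chi^2\le C(\delta^4+\delta^2/L^2)$. Each observation in a larger group has $\chi^2\le C\delta^2$. The claim follows from (A.2). $\square$

### A.3 Proof of Theorem 2

Under $H_0$, the directions of the vectors $V_b-\mu\mathbf 1$ are independent and uniform. They are also independent of the lengths, which are almost surely distinct. Ordering the blocks by length shows that the joint law of $S_2(\mu)$ and $S_3(\mu)$ depends only on $(n_2,n_3)$. The statistic in (3.3) is at most $\max_dS_d(\mu)$, so the test has level $\alpha$.

We use the following maximal inequality (Pollard, 1990). If $V_1,\dots,V_n$ are independent, not necessarily identically distributed, and $\mathcal D$ is a Vapnik–Chervonenkis (VC) class, then

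$$
\mathbb E\sup_{D\in\mathcal D}\Big|\sum_b\big(1\{V_b\in D\}-\mathbb P(V_b\in D)\big)\Big|\le C\sqrt n,
$$

where $C$ depends only on the VC dimension.

Write $\operatorname{av}$ for the average over the $d$-dimensional blocks, and define

$$
K_d(m)=\sup_{r\ge0,\,A\in\mathcal A_d}\Big|\operatorname{av}\mathbb E\Big[1\{\|V_b-m\mathbf 1\|>r\}\big(1\{V_b-m\mathbf 1\in A\}-\gamma(A)\big)\Big]\Big| .
$$

Complements of balls, intersected with at most three half-spaces, form a VC class. Therefore

$$
\mathbb E\sup_m\big|S_d(m)-\sqrt{n_d}\,K_d(m)\big|\le C. \tag{A.3}
$$

Under $H_0$ we have $K_d(\mu)=0$, so $c_\alpha\le C/\alpha$. By (A.3) and Markov's inequality, the power tends to one whenever $\sqrt{n_d}\inf_{m,\omega}K_d(m)\to\infty$ for $d=2$ or $d=3$.

Every subsequence has a further subsequence along which one of the summands in the relevant condition of the theorem diverges. Choosing $m$ and $\omega$ close to the infimum, we see that the theorem follows from the next lemma.

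**Lemma 2.** *Consider either the fixed case, where $F_N=F\in\mathcal F\setminus\{\Phi\}$ and we put $\delta_N=1$, or the local case (2.2). Take any sequence of designs with $n_d\ge1$, of parameters $\omega\in\Omega(L)$ and of values $m$. Write $K_d=K_d(m)$. Then:*

1. *$\liminf K_3/\delta_N>0$.*
2. *$\liminf LK_2/\delta_N>0$, provided each $L$ is finite.*
3. *In the local case, $\liminf K_2/\delta_N^2>0$.*
4. *In the fixed case, $\liminf K_2>0$ unless $F$ is a Cauchy-ratio law.*

*Proof.* Suppose that one assertion fails, and pass to a subsequence along which the quantity in it tends to zero. In every case $K_d=o(\delta_N)$ for the corresponding $d$.

Let $\sigma_b$ be the standard deviation of block $b$, and put $\Delta_b=(m-\mu)/\sigma_b$. These numbers all have the same sign. Let $X$ have $d$ independent coordinates with law $F_N$.

In the fixed case, put

$$
\Lambda=F^{\otimes d}-\Phi^{\otimes d},\qquad\eta=M_F/M_\Phi .
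$$

In the local case, put $\nu=Q-\Phi$ and

$$
\Lambda=\sum_{i=1}^d\Phi^{\otimes(i-1)}\otimes\nu\otimes\Phi^{\otimes(d-i)},\qquad\eta=M_\nu/M_\Phi .
$$

The values of a finite signed measure on $\mathcal A_d$ determine its angular part. Indeed, the sets $\{y_d>0,\ y_i<a_iy_d\text{ for }i<d\}$ determine it on one open hemisphere, and the same holds on every coordinate hemisphere.

*Step 1: $F_N$ is symmetric and $\Lambda$ has zero angular part.*

Take $r=0$ and the sets $\{y_1<0\}$ and $\{y_1<0,y_2<0\}$. They give

$$
\operatorname{av}\{F_N(\Delta_b)-1/2\}^2\le2K_d . \tag{A.4}
$$

In the fixed case, (A.4) makes the empirical distributions of the $\Delta_b$ tight. Let $\Pi$ be a subsequential limit. Since $F$ has a density, $\mathbb P(X-\Delta\mathbf 1\in A)$ is continuous in $\Delta$. Hence $X-\Delta\mathbf 1$ has a uniform direction when $\Delta\sim\Pi$ is independent of $X$. Integrating $\operatorname{sgn}(y_1y_2)|y_1/y_2|^{it}$ gives

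$$
\int\big|\mathbb E\operatorname{sgn}(X_1-\Delta)|X_1-\Delta|^{it}\big|^2d\Pi(\Delta)=0 .
$$

Using rational $t$ and then continuity, we find that $X_1-\Delta$ is symmetric for $\Pi$-almost every $\Delta$. Since $\mathbb EX_1=0$, the measure $\Pi$ is concentrated at zero. Both claims follow.

In the local case, (A.4) and $|F_N-\Phi|\le\delta_N$ give $\operatorname{av}\min(1,\Delta_b^2)=o(\delta_N)$. The law of $X-\Delta\mathbf 1$ equals

$$
\Phi^{\otimes d}-\Delta1\{|\Delta|\le1\}\Big(\sum_iy_i\Big)\Phi^{\otimes d}+\delta_N\Lambda
$$

up to a total variation error of at most $C\min(1,\Delta^2)+C\delta_N^2+\delta_N\epsilon(\Delta)$. Here $\epsilon$ is bounded and tends to zero at the origin, by continuity of translations in $L^1$. The average of these errors over the blocks is $o(\delta_N)$. With $\lambda_N=\delta_N^{-1}\operatorname{av}\Delta_b1\{|\Delta_b|\le1\}$, we obtain

$$
\Lambda(A)-\lambda_N\int_A\sum_iy_i\,d\Phi^{\otimes d}\to0\qquad(A\in\mathcal A_d).
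$$

The choice $A=\{y_1>0\}$ shows that $\lambda_N$ has a finite limit $\lambda$. Thus $\Lambda$ has zero angular part once $\nu$ is replaced by $\widetilde\nu=\nu-\lambda x\phi(x)\,dx$. Integrating $\operatorname{sgn}(y_1)|y_1/y_2|^{it}$ gives

$$
M_\Phi(-t)\int\operatorname{sgn}(x)|x|^{it}d\widetilde\nu=0 .
$$

So $\widetilde\nu$ is symmetric, and $0=\int x\,d\widetilde\nu=-\lambda$. Both claims again follow.

In the fixed case with $d=2$, Step 1 says that $F$ is a Cauchy-ratio law. This proves assertion 4.

We also record a consequence of symmetry:

$$
\eta\text{ is not of the form }\exp(\lambda t)\text{ in the fixed case, or }\lambda t\text{ in the local case.} \tag{A.5}
$$

In the fixed case, such a $\lambda$ would be purely imaginary, since $\eta(-t)=\overline{\eta(t)}$. Then $F$ would be centered normal and hence equal to $\Phi$. In the local case, $(x^2-1)\phi(x)$ has the transform $itM_\Phi(t)$, so $\nu$ would be a multiple of it. The condition $\int x^2d\nu=0$ would then force $\nu=0$.

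*Step 2: assertion 1.*

This step follows Kotlarski (1967). Integrate $|y_1|^{is}|y_2|^{it}|y_3|^{-i(s+t)}$ against $\Lambda$. In the fixed case we get $\eta(s)\eta(t)\eta(-s-t)=1$, with $\eta(0)=1$. In the local case we get $\eta(s)+\eta(t)+\eta(-s-t)=0$, with $\eta(0)=0$.

Setting $t=0$ and substituting back shows that the continuous function $\eta$ is multiplicative in the first case and additive in the second. This contradicts (A.5).

*Step 3: removing the candidate mean when $d=2$.*

Write $u=\log\|y\|$ and $\theta=\arg y$. In the fixed case, $\int|y_2/y_1|^{1/2}dF^{\otimes2}$ is finite by Step 1. In the local case, $Q\otimes\Phi+\Phi\otimes Q$ has the same angular part as $2\Phi^{\otimes2}$, so $\int|y_2/y_1|^{1/2}d(Q\otimes\Phi)$ is finite. Thus $F$, respectively $Q$, integrates $|x|^{-1/2}$.

Since $\|y\|^{-1}\le|y_1y_2|^{-1/2}$, the expectations $\mathbb E\|X\|^{-1}$ are bounded in $N$. Moreover, $u$ and $\log|y_1|$ are integrable under all the product measures used below.

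Chebyshev's inequality gives $\mathbb P(|X_1|\le2)\ge3/4$. Divide $[-2,2]$ into $\lceil2/x\rceil$ equal intervals. By symmetry and the Cauchy–Schwarz inequality,

$$
\mathbb P(|X_1+X_2|\le2x)=\mathbb P(|X_1-X_2|\le2x)\ge c\min(1,x).
$$

The $\Delta_b$ have a common sign, so the choice $r=0$, $A=\{y_1+y_2>0\}$ yields

$$
\operatorname{av}\min(1,|\Delta_b|)\le CK_2 . \tag{A.6}
$$

Let $g$ be a trigonometric polynomial with mean zero. Let $h:\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz, and put $G(y)=h(u)g(\theta)$. We claim that

$$
|\operatorname{av}\mathbb E\,G(\sigma_bX)|\le C_gK_2, \tag{A.7}
$$

where $C_g$ does not depend on $h$.

To see this, write

$$
h(u)=h(-\infty)+\int1\{u>v\}\,dh(v),\qquad
g(\theta)=\int_0^{2\pi}g'(v)\Big(1\{\theta>v\}-1+\frac v{2\pi}\Big)dv .
$$

Each sector $\{\theta>v\}$ is, up to a null set, a disjoint union of two members of $\mathcal A_2$. Hence $|\operatorname{av}\mathbb E\,G(V_b-m\mathbf 1)|\le C_gK_2$.

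Also $|G|\le C_g$, and $G$ has local Lipschitz constant at most $C_g/\|y\|$. Therefore

$$
\mathbb E|G(V_b-m\mathbf 1)-G(V_b-\mu\mathbf 1)|\le C_g\mathbb E\min(1,|\Delta_b|/\|X\|)\le C_g\min(1,|\Delta_b|).
$$

Together with (A.6), this proves (A.7).

*Step 4: assertion 3.*

The measure $\nu^{\otimes2}$ has total mass zero. Its angular part is nonzero, because it integrates $|y_1/y_2|^{it}$ to $|M_\nu(t)|^2$ and $\nu$ is symmetric and nonzero. Choose a trigonometric polynomial $g$ with mean zero and $\int g\,d\nu^{\otimes2}\ne0$.

By Step 1, $\mathbb Eg(\Theta)=\delta_N^2\int g\,d\nu^{\otimes2}$. Applying (A.7) with $h=1$ gives $K_2\ge c\delta_N^2$, a contradiction.

*Step 5: assertion 2.*

We first show that some trigonometric polynomial $g$ with mean zero satisfies

$$
\int u\,g(\theta)\,d\Lambda\ne0 . \tag{A.8}
$$

Otherwise, the angular part of $u\,d\Lambda$ is $\lambda$ times the uniform law for some $\lambda\in\mathbb R$. Since $\log|y_1|=u+\log|\cos\theta|$ and $\Lambda$ has zero angular part,

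$$
\int i\log|y_1|\,|y_1/y_2|^{it}\,d\Lambda=i\lambda|M_\Phi(t)|^2 .
$$

In the fixed case, $\eta(t)\eta(-t)=1$, and the left side equals $|M_\Phi(t)|^2\eta'(t)/\eta(t)$. In the local case, $\eta(t)+\eta(-t)=0$, and the left side equals $|M_\Phi(t)|^2\eta'(t)$. Either identity contradicts (A.5), so (A.8) holds.

Let $s_{\min}=\min_b\log\sigma_b$ and $s_b=\log\sigma_b-s_{\min}\in[0,L]$. For $T>0$, take

$$
h(v)=\frac{\min\{(v-s_{\min}+T)_+,\ L+2T\}}{L+2T}.
$$

Then $(L+2T)h(u+\log\sigma_b)$ differs from $u+s_b+T$ by at most $|u|1\{|u|>T\}$.

Put $\Lambda_N=(F_N^{\otimes2}-\Phi^{\otimes2})/\delta_N$. This equals $\Lambda$ in the fixed case and $\Lambda+\delta_N\nu^{\otimes2}$ in the local case. The measure $\Phi^{\otimes2}$ integrates $G(\sigma_b\,\cdot)$ to zero. Applying (A.7) with this $h$ and with $h=1$ therefore gives

$$
\Big|\int ug\,d\Lambda_N\Big|\le2C_g(L+2T)\frac{K_2}{\delta_N}+\|g\|_\infty\int_{|u|>T}|u|\,d|\Lambda_N| .
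$$

By assumption, $LK_2/\delta_N\to0$. Letting $N\to\infty$ and then $T\to\infty$ contradicts (A.8). This proves Lemma 2 and Theorem 2. $\square$

### A.4 Proof of Corollary 1

Sufficiency follows from Theorem 2.

If $N_{\rm eff}$ is bounded along a subsequence, choose a fixed $p>0$ so small that the bound in Theorem 1(a) stays below $(1+\alpha)/2$ along it. Then no sequence of level-$\alpha$ tests detects $F_p$.

If $\delta_N^2N_{\rm eff}+\delta_N^4J_2$ is bounded along a subsequence, take $Q=(1-c)\Phi+cQ_*$ with a small fixed $c>0$. Theorem 1(b), applied with $\delta=c\delta_N$, gives the same conclusion for (2.2). $\square$

### A.5 Proof of Theorem 3

The first assertion follows from Theorem 2(b). Let $F$ now be a Cauchy-ratio law. By passing to subsequences, assume that $\sqrt J/L\to\tau\in[0,\infty]$.

The case $\tau=\infty$ follows from Theorem 2(a), given that $\kappa(F)>0$. The case $\tau=0$ follows from the case $0<\tau<\infty$, since $\beta(F)$ is nonincreasing in $L$ and is at least $\alpha$. We therefore assume $0<\tau<\infty$ from Step 2 onward.

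*Step 1: small-ball bounds.*

The bounds in this step hold for both $F$ and $\Phi$. Let $H(x)=\mathbb P(|X_1|\le x)$. The Cauchy-ratio property says that

$$
\mathbb EH(x|X_2|)=(2/\pi)\arctan x .
$$

Restricting the expectation to an event $\{|X_2|\ge c\}$ of positive probability gives $H(x)\le Cx$. For $x\le1$ and $T>0$, it follows that

$$
x/2\le H(Tx)+Cx\,\mathbb E\big[|X_2|1\{|X_2|>T\}\big].
$$

Taking $T$ large gives $H(x)\ge c\min(1,x)$. Thus

$$
\mathbb P\big(\max_i|X_i|\le x\big)\ge c\min(1,x)^2,\qquad\mathbb P(\|X\|\le x)\le Cx^2 . \tag{A.9}
$$

We have $|X_1-X_2|=\sqrt2\,\|X\|\,|\sin(\Theta-\pi/4)|$ with $\Theta$ uniform. Splitting according to whether $\|X\|\le x^{1/3}$ gives

$$
\mathbb P(|X_1-X_2|\le x)\le Cx^{2/3}. \tag{A.10}
$$

These bounds and the finite variance imply that $U$ and $\log|X_1-X_2|$ have exponential tails. In particular, $\kappa=\kappa(F)$ is finite.

The proof of (A.8) uses only symmetry and the vanishing angular part of $\Lambda=F^{\otimes2}-\Phi^{\otimes2}$, so it applies here. It gives $\mathbb E[Ug(\Theta)]\ne0$ for some $g$ with mean zero. Hence $\kappa>0$.

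*Step 2: the upper bound on power.*

We use the following standard result (van der Vaart, 1998, Theorems 7.2 and 15.4). Suppose densities $q_\epsilon$ are differentiable in quadratic mean at $\epsilon=0$, with information $I>0$, and $\sqrt J\epsilon\to\tau>0$. Consider tests based on $J$ i.i.d. observations whose size under $q_0$ is at most $\alpha+o(1)$. Their power under $q_\epsilon$ is at most $\Phi(\tau\sqrt I-z_\alpha)+o(1)$.

Take $\mu=0$. Under either hypothesis, draw $\log\sigma_j=S_j-\mathbb EU$, where the $S_j$ are i.i.d. with density (4.2) and $\mathbb EU$ is computed under that hypothesis. Put $\epsilon=1/L$, $\widetilde U=U-\mathbb EU$ and $\xi=\sqrt{w_1}$. The log-length of a pair divided by $L$, together with its angle, has density

$$
q_\epsilon(x,\theta)=\mathbb E\big[\xi(x-\epsilon\widetilde U)^2\mid\Theta=\theta\big].
$$

We check differentiability in quadratic mean directly. It is an instance of the preservation of this property under information loss (Le Cam and Yang, 1988).

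The function $\xi$ is absolutely continuous with $\xi'\in L^2(\mathbb R)$. So $\|\xi(\cdot-s)-\xi+s\xi'\|_2$ is $o(|s|)$ as $s\to0$, and is always at most $2|s|\|\xi'\|_2$. Dominated convergence gives

$$
\mathbb E\int\{\xi(x-\epsilon\widetilde U)-\xi(x)+\epsilon\widetilde U\xi'(x)\}^2dx=o(\epsilon^2).
$$

Let $\bar u(\theta)=\mathbb E[\widetilde U\mid\Theta=\theta]$. By the triangle inequality for conditional $L^2$ norms, $\sqrt{q_\epsilon}$ differs by $o(\epsilon)$ in $L^2$ from

$$
\big\{(\xi-\epsilon\bar u\xi')^2+\epsilon^2\xi'^2\operatorname{Var}(U\mid\Theta)\big\}^{1/2}.
$$

Subtract $\xi-\epsilon\bar u\xi'$ from this expression and divide by $\epsilon$. The result tends to zero for $|x|<1/2$, vanishes for $|x|>1/2$, and is dominated by $2|\xi'|\,\mathbb E[\widetilde U^2\mid\Theta]^{1/2}$. Therefore

$$
\sqrt{q_\epsilon}=\xi-\epsilon\bar u\xi'+o(\epsilon)\quad\text{in }L^2 .
$$

Under $F$, the information is $4\|\xi'\|_2^2\,\mathbb E\bar u(\Theta)^2=4\pi^2\kappa^2$. Under $\Phi$, we have $\bar u=0$, so the squared Hellinger distance from $q_0=w_1$ is $o(1/J)$. The null mixture of the whole sample is thus within $o(1)$ of $q_0^{\otimes J}$ in total variation. The cited result gives

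$$
\limsup\beta(F)\le\Phi(2\pi\kappa\tau-z_\alpha). \tag{A.11}
$$

This bound also holds when $\mu$ is known.

*Step 3: the estimator of the mean.*

Take an arbitrary parameter sequence in $\Omega(L)$, under either $F$ or $\Phi$. Put $W_j=(Y_{1j}-\mu,Y_{2j}-\mu)$. Choose a deterministic $a=a_J>0$ such that the numbers $y_j=\min(1,a/\sigma_j)$ satisfy $\sum_jy_j^2=J^{0.45}$. Hölder's inequality gives

$$
\sum_jy_j^s\le J^{1-0.275s}\qquad(0<s<2).
$$

By (A.9), $\mathbb E\|X\|^{-1.9}<\infty$. Taking $s=1.9$, we obtain

$$
D_J:=\sum_j\mathbb E\min(1,a^2/\|W_j\|^2)\le CJ^{0.4775}=o(\sqrt J). \tag{A.12}
$$

We claim that $\mathbb P(|\widehat\mu-\mu|>a)\to0$. Let $n=\lceil J^{5/6}\rceil$. By (A.10) and the case $s=2/3$, the expected number of pairs with $|Y_{1j}-Y_{2j}|\le2a$ is at most $CJ^{49/60}=o(n)$. With probability tending to one, all these pairs are selected.

They include every pair with $\max_i|Y_{ij}-\mu|\le a$. Let $n_0$ be the number of such pairs. It is a sum of independent indicators, and (A.9) gives $n_0\ge cJ^{0.45}$ with probability tending to one.

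Condition on the unordered sets $\{W_j,-W_j\}$. This fixes the selection, the count $n_0$ and the absolute values of the centered group means. By symmetry, the signs of these means are independent and fair. On the events above, the number of selected means exceeding $\mu+a$ is binomial, with success probability $1/2$ and at most $n-n_0$ trials.

The event $\widehat\mu>\mu+a$ requires this number to be at least $n/2$. By Chebyshev's inequality, its conditional probability is at most $n/n_0^2\to0$. The lower tail is identical, and the claim follows.

*Step 4: attainment by test (4.3).*

Put

$$
G(y)=\ell\big((\log\|y\|-\widehat s_0)/L\big)\,g(\arg y).
$$

This function is even. Its derivatives of orders $r=0,1,2$ are bounded by $C\|y\|^{-r}$, whatever the value of $\widehat s_0$. For $|x|\le a$, Taylor's theorem gives

$$
\Big|G(W_j-x\mathbf 1)-G(W_j)+x\,\mathbf 1^\top\nabla G(W_j)\,1\{\|W_j\|>2a\}\Big|\le C\min(1,a^2/\|W_j\|^2).
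$$

Replacing a single $W_j$ by $-W_j$ preserves both the joint law and $\widehat s_0$, and it changes the sign of $\nabla G(W_j)$. The gradient terms are therefore orthogonal, and

$$
\mathbb E\Big(a\sum_j\mathbf 1^\top\nabla G(W_j)1\{\|W_j\|>2a\}\Big)^2\le CD_J .
$$

By Step 3 and (A.12), replacing $\widehat\mu$ by $\mu$ changes $\sum_j\ell(\widehat x_j)g(\widehat\Theta_j)$ by $o_p(\sqrt J)$. The same argument applies to $\sum_j\ell(\widehat x_j)^2$.

Let $s_0=\max_j\log\sigma_j-L/2$ and $x_j=(\log\sigma_j-s_0)/L\in[-1/2,1/2]$. By Step 1,

$$
|\widehat s_0-s_0|\le\max_j\big|\log|e_{1j}-e_{2j}|\big|=O_p(\log J).
$$

Write $(U_j,\Theta_j)$ for the coordinates (2.3) of $(e_{1j},e_{2j})$. Since $L\asymp\sqrt J$, a second Taylor expansion gives

$$
\sum_jG(W_j)=\sum_j\ell(x_j)g(\Theta_j)+\frac1L\sum_j\ell'(x_j)(U_j+s_0-\widehat s_0)g(\Theta_j)+O_p(\log^2J).
$$

The angles are i.i.d. and uniform under both hypotheses. Hence $\sum_j\ell'(x_j)g(\Theta_j)=O_p(\sqrt J)$, and the term containing $s_0-\widehat s_0$ is $O_p(\log J)$.

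Pass to a subsequence along which $J^{-1}\sum_j\ell(x_j)^2\to v\in[0,\tan^2(k/2)]$. Since $\ell^2$ is Lipschitz, $J^{-1}\sum_j\ell(\widehat x_j)^2\to v$ in probability. Put $\lambda=\mathbb E[Ug(\Theta)]$ and note that $\ell'(x_j)=k\{1+\ell(x_j)^2\}$. The central limit theorem for bounded summands and Chebyshev's inequality yield

$$
\frac1{\sqrt J}\sum_j\ell(\widehat x_j)g(\widehat\Theta_j)\ \xrightarrow{d}\ \mathcal N\big(\tau\lambda k(1+v),\,v\big).
$$

Under $\Phi$, we have $\lambda=0$. The limiting rejection probability of (4.3) is then at most $\Phi\{-z_\alpha-\zeta/\tan(k/2)\}<\alpha$. The parameter sequence was arbitrary, so the test has level $\alpha$ on $\Omega(L)$ for all large $J$.

Under $F$, choose $g$ with $\lambda>0$ and take $\zeta<\tau\lambda k$. If $v=0$, the power tends to one. If $v>0$, then

$$
\frac{\tau\lambda k(1+v)-\zeta}{\sqrt v}\ge(\tau\lambda k-\zeta)\frac{1+v}{\sqrt v}\ge2(\tau\lambda k-\zeta).
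$$

Consequently,

$$
\liminf\beta(F)\ge\Phi(2\tau\lambda k-2\zeta-z_\alpha).
$$

The function $\bar u$ has period $\pi$ because $F$ is symmetric. Taking $g$ to be its normalized Fourier partial sums makes $\lambda$ tend to $\kappa$. Letting also $k\uparrow\pi$ and $\zeta\downarrow0$, we obtain a lower bound that matches (A.11). This proves (4.1). $\square$
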